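# On the Necessity of Stable Tails in Integer Sketches for Frequency Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $0<p<2$, the moment $F_p=\sum_{i=1}^n|f_i|^p$ of a stream with signed frequencies can be estimated to within $1\pm\epsilon$ from $O(\epsilon^{-2})$ linear counters with $p$-stable coefficients. Ganguly and Cormode showed that subsampling and hashing can replace stable variables, at a cost in space. We determine the number of counters needed under any prescribed bound on the tail of the coefficients.

Consider linear sketches with integer coefficients and exact counters, in which a random column has norm above $R(u)$ with probability at most $1/u$. Fix $p$, let $n^{-0.4}\le\epsilon\le\epsilon_0(p)$, let the frequencies be bounded by a sufficiently large polynomial in $n$, and do not charge for random bits. For every non-decreasing, polynomially bounded $R\ge2$, the optimal number of counters at constant confidence is $\Theta(\epsilon^{-2}h)$, where $h$ is given by a one-line recurrence in $R$.

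It follows that a fixed tail bound permits a number of counters independent of $n$ if and only if it is, up to a constant, at least as heavy as the $p$-stable tail. If the column norm has bounded $q$th moment, the optimal overhead over $\epsilon^{-2}$ is $\Theta(1)$ for $q<p$, $\Theta(\log^*n)$ for $q=p$, $\Theta(\log\log n)$ for $p<q<\infty$, and $\Theta(\log n)$ for $q=\infty$.

## 1 Introduction

Systems that monitor network traffic or compare large data sets often keep only a few random linear measurements of their input. Such summaries tolerate deletions and can be merged across sites. In the most common ones, an update is simply added to or subtracted from a few counters. Others multiply it by random numbers that are occasionally enormous. This paper asks when the large multipliers are needed.

A stream is a sequence of updates $(i,v)$, each adding the integer $v$ to the frequency $f_i$ of an item $i\in[n]$. Frequencies may be negative. An *integer sketch* with $m$ counters draws a random matrix $A\in\mathbb Z^{m\times n}$ and maintains $Af$. We study the estimation of $F_p=\sum_i|f_i|^p$ from $Af$, for fixed $0<p<2$.

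### 1.1 Review

For $p=2$, Alon, Matias and Szegedy [1] use $O(\epsilon^{-2})$ counters with coefficients $\pm1$. Hashing reduces the work to one counter per update [3, 19].

*Stable sketches.* Indyk [9] obtained $O(\epsilon^{-2})$ counters for $p<2$ from $p$-stable coefficients, which exceed $v$ with probability $\Theta(v^{-p})$. Kane, Nelson and Woodruff [13] made this approach optimal in bits. Kane, Nelson, Porat and Woodruff [12] then reduced the update time to $O(\log^2\frac1\epsilon\log\log\frac1\epsilon)$, again using stable variables. Li [14] proposed sparse Pareto coefficients for data satisfying a regularity condition. These have the same tail exponent.

*Sketches without stable variables.* Ganguly and Cormode [6] estimated $F_p$ by hierarchical subsampling [2, 10] and the COUNTSKETCH structure [3], and $F_1$ also by subsampling and COUNT-MIN [5]. Their coefficients lie in $\{0,\pm1\}$, and their space is $\epsilon^{-2-p}$ times logarithmic factors. Wang [20] uses Poisson coefficients on $O(\log n)$ sampling levels, with $O(\epsilon^{-2}\log n)$ counters in all. In these constructions the number of counters grows with $n$.

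*Lower bounds.* For failure probability $\delta$, the known bound on the number of counters is $\Omega(\epsilon^{-2}\log\frac1\delta)$. See [7, 11], and Gribelyuk, Lin, Woodruff, Yu and Zhou [8] for integer sketches with $1\le p\le2$. Stable sketches attain this bound, so it cannot show that light-tailed coefficients cost anything.

*Contributions.* Call a non-decreasing function $R:[1,\infty)\to[2,\infty)$ a *profile*. A sketch *has profile* $R$ if a uniformly random column $a$ of $A$ satisfies
$$\Pr\{\|a\|_2>R(u)\}\le 1/u\qquad\text{for all }u\ge1.$$
Define integers $z_0=0$ and
$$z_{b+1}=\min\{z>z_b:\ 2^{z-z_b}>R(2^z)^p\},\tag{1}$$
with $\min\emptyset=\infty$. The *depth* $h(R,n)$ is the number of indices $b\ge0$ with $z_b\le\log n$.

We prove that the optimal number of counters for profile $R$ is
$$\Theta\big(\epsilon^{-2}\,h(R,n)\big)$$
(Theorem 11). Here the confidence is constant, $n^{-0.4}\le\epsilon\le\epsilon_0(p)$, the frequencies range up to a sufficiently large polynomial in $n$, and random bits are free. We require $R(n)\le n^{O(1)}$, but no smoothness or regular growth of $R$. The lower bound holds for every estimator, and gains a factor $\log\frac1\delta$ as long as $\epsilon^{-2}\ln\frac1\delta\le n^{0.9}$.

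In the same setting, the theorem has three consequences. First, a fixed profile permits a bounded number of counters exactly when $R(u)=\Omega(u^{1/p})$. The stable law can be avoided, but its tail cannot. Second, a constant bound on the $q$th moment of the column norm leads to four regimes.

| Bounded moment | Optimal number of counters |
|---|---|
| $q<p$ | $\Theta(\epsilon^{-2})$ |
| $q=p$ | $\Theta(\epsilon^{-2}\log^*n)$ |
| $p<q<\infty$ | $\Theta(\epsilon^{-2}\log\log n)$ |
| $q=\infty$ | $\Theta(\epsilon^{-2}\log n)$ |

Third, for coefficients in $\{0,\pm1\}$, as in [6], we obtain the optimal number of counters when each update changes at most $s$ of them, and when it changes $O(1)$ of them in expectation.

The main work is the lower bound. We construct $\Omega(h)$ inputs of very different sparsities, each of which forces a fresh set of columns to have total leverage $\Omega(\epsilon^{-2})$. A volume argument for integer vectors then shows that $m$ counters can supply only $O(m)$ such leverage over all the inputs together.

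*Organization.* Section 2 fixes the model and recalls leverage scores. Sections 3 and 4 prove the upper and lower bounds. Section 5 derives the consequences, and Section 6 concludes. Appendix A handles the passage from Gaussian to integer frequencies.

## 2 Review of integer sketches and leverage scores

Logarithms are to base 2 and $\|\cdot\|$ is the Euclidean norm. Constants depend only on $p$ unless stated otherwise, and $n$ is sufficiently large. Fix a frequency bound $M\ge n^{7+2/p}$.

An $(\epsilon,\delta)$-*sketch* is an integer sketch with an estimator $\hat F_p$, computed from $Af$ and the random bits, such that
$$\Pr\{|\hat F_p-F_p|\le\epsilon F_p\}\ge1-\delta\qquad\text{for every }f\in\mathbb Z^n\text{ with }\|f\|_\infty\le M.$$
Counters are exact integers, not residues. Integrality fixes the unit in which coefficients are measured, since a real matrix could be rescaled to fit any profile. Throughout, we assume
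$$\epsilon\le\epsilon_0(p),\qquad\delta\le\tfrac13,\qquad d:=\epsilon^{-2}\ln\tfrac1\delta\le n^{0.9}.\tag{2}$$
When $\delta$ is not mentioned, $\delta=\frac14$ and $\epsilon\ge n^{-0.4}$.

We call $[z_b,z_{b+1})$ the $b$th *band* of the profile.

**Lemma 1.** *If $z_{b+1}<\infty$, then $z_{b+1}-z_b=\lfloor p\log R(2^{z_{b+1}})\rfloor+1$. In particular, band lengths are non-decreasing.*

*Proof.* Put $z=z_{b+1}$. By (1), $z-z_b>p\log R(2^z)$. By minimality, $z-1-z_b\le p\log R(2^{z-1})\le p\log R(2^z)$. This is also true when $z-1=z_b$. □

Let $X$ be a matrix with columns $x_j$, and let $P$ be the orthogonal projection onto its row space. The *leverage* of column $j$ is
$$\ell_j=P_{jj}=\min\{\|c\|^2:Xc=x_j\}.$$
Leverages lie in $[0,1]$ and sum to $\operatorname{rank}X$. The *ellipsoid* of a list of vectors is the set of their linear combinations with coefficient vector of norm at most 1.

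Let $\tau$ be the least squared norm of a coefficient vector expressing $x_j$ through the other columns. Then $\ell_j=\tau/(1+\tau)$, with $\ell_j=1$ if no such expression exists. This gives the first two facts below.

- **(L1)** If $\nu x_j$ is in the ellipsoid of the other columns, then $\ell_j\le\nu^{-2}$.
- **(L2)** If $x_j$ is not in that ellipsoid, then $\ell_j>\frac12$.
- **(L3)** If $P'$ and $P$ project onto subspaces $U'\subseteq U$, and $E$ is a diagonal $0/1$ matrix, then $\operatorname{tr}(PE)\le\operatorname{tr}(P'E)+\dim U-\dim U'$.

The third holds because $P-P'$ is a projection.

## 3 Estimating $F_p$ within a given profile

We first describe a sketch with unrestricted coefficients, and then store it within the profile. The estimator combines the log-cosine statistic of [13] with an integral over harmonics, as in [20]. The multipliers are a discrete form of the Pareto coefficients of [14].

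*Data structure.* Let $k=\Theta(\epsilon^{-2})$ and $J=\lceil(\log n)/p\rceil$. Independently, each item $i$ receives a uniform bucket $H(i)\in[k]$, a uniform sign $\sigma_i$, and a level $\lambda_i\in\{0,\dots,J\}$ with $\Pr\{\lambda_i\ge j\}=2^{-jp}$ for $0\le j\le J$. For $r\in[k]$, put
$$X_r=\sum_{H(i)=r}\sigma_if_i,\qquad Y_r=\sum_{H(i)=r}\sigma_i2^{\lambda_i}f_i.$$

For $Z\in\mathbb R^k$, define
$$\mathrm{LC}(Z)=-k\ln\max\Big(\frac12,\ \frac1k\sum_r\cos Z_r\Big).$$

**Lemma 2.** *Let $\xi_i$ be independent symmetric variables, independent of $H$, and let $Z_r=\sum_{H(i)=r}\xi_i$. Put $\Gamma=\sum_i\mathsf E[1-\cos\xi_i]$ and $V=\sum_i\mathsf{Var}[\cos\xi_i]$. If $k\ge4$ and $\Gamma\le k/4$, then*
$$\mathsf E\,|\mathrm{LC}(Z)-\Gamma|\le2\sqrt V+8\Gamma/\sqrt k.$$

*Proof.* Let $\psi_i=\mathsf E[1-\cos\xi_i]\in[0,2]$ and $\chi_i=\mathsf E[(1-\cos\xi_i)^2]$. By independence and symmetry, for $r\ne r'$,
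$$\varphi:=\mathsf E\cos Z_r=\prod_i\Big(1-\frac{\psi_i}k\Big),\qquad\mathsf E[\cos Z_r\cos Z_{r'}]=\prod_i\Big(1-\frac{2\psi_i}k\Big),$$
$$\mathsf E\cos2Z_r=\prod_i\Big(1-\frac{4\psi_i-2\chi_i}k\Big).$$
For $x_i\in[0,1]$ we have $1-\sum x_i\le\prod(1-x_i)\le1-\sum x_i+\frac12(\sum x_i)^2$. Hence $\varphi\ge\frac34$ and
$$\mathsf{Var}[\cos Z_r]\le\frac1k\sum_i\chi_i+\frac{4\Gamma^2}{k^2}.$$
Expanding $\varphi^2=\prod_i\big((1-2\psi_i/k)+\psi_i^2/k^2\big)$ gives
$$\mathsf{Cov}[\cos Z_r,\cos Z_{r'}]\le-\Big(1-\frac{2\Gamma}k\Big)\frac1{k^2}\sum_i\psi_i^2.$$
Since $\sum\psi_i^2\le\min(\Gamma^2,2\Gamma)$ and $V=\sum(\chi_i-\psi_i^2)$,
$$\mathsf{Var}\Big[\sum_r\cos Z_r\Big]\le V+\frac{4\Gamma^2}k+\frac{1+2\Gamma}k\sum_i\psi_i^2\le V+\frac{9\Gamma^2}k.$$
The map $x\mapsto\ln\max(\frac12,x)$ is 2-Lipschitz, so $\mathsf E|\mathrm{LC}(Z)+k\ln\varphi|\le2\sqrt V+6\Gamma/\sqrt k$. Finally, $0\le-k\ln\varphi-\Gamma\le\sum\psi_i^2/k\le2\Gamma/k$. □

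Integrating the tail bound $\Pr\{2^{\lambda_i}>v\}\le v^{-p}$ gives
$$\mathsf E\min\big(1,(2^{\lambda_i}x)^2\big)\le\frac{2}{2-p}|x|^p.\tag{3}$$

**Lemma 3.** *Let $Q=\sum_rY_r^2$. There is a constant $C_2$ such that, for large enough $k$, we have $F_p/C_2\le Q^{p/2}\le C_2F_p$ with probability at least $\frac78$.*

*Proof.* The case $f=0$ is trivial, so scale $f$ to have $F_p=1$. Let $W=\sum_i4^{\lambda_i}f_i^2$. Given the levels, $Q$ has mean $W$ and variance at most $2W^2/k$. Thus $|Q-W|\le W/2$ except with probability $8/k$. By (3) and Markov's inequality, $\Pr\{W>v^2\}=O(v^{-p})$.

For the lower tail, let $v^p\le\frac12$. If some $|f_i|\ge v$, then $W\ge v^2$. Otherwise, the items with $|f_i|<v2^{-J}$ contribute at most $v^p\le\frac12$ to $F_p$. Every other item has $2^{\lambda_i}|f_i|\ge v$ with probability at least $(|f_i|/2v)^p$. Hence $\Pr\{W<v^2\}\le\exp(-\frac12(2v)^{-p})$. □

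*Estimator.* Let $c_p=\int_0^\infty(1-\cos t)\,t^{-1-p}dt$ and $C_1=4/(2-p)$. If $Q=0$, return 0. Otherwise, let $\theta$ be the largest integer power of two with $C_1C_2(2\theta)^pQ^{p/2}\le k/4$, and return
$$\hat F_p(\theta)=\frac1{c_p}\left(\int_0^\theta\frac{\mathrm{LC}(tX)}{t^{1+p}}\,dt+\frac1{1-2^{-p}}\int_\theta^{2\theta}\frac{\mathrm{LC}(tY)}{t^{1+p}}\,dt\right).$$

**Lemma 4.** *For a suitable $k=O(\epsilon^{-2})$, the estimate is within $\epsilon F_p$ of $F_p$ with probability at least $\frac34$.*

*Proof.* Assume $f\ne0$. Put
$$G(t)=\sum_i(1-\cos tf_i),\qquad G^*(t)=\sum_{j=0}^J\Pr\{\lambda_1=j\}\,G(2^jt).$$
Both are at most $C_1t^pF_p$, by (3) and $1-\cos x\le2\min(1,x^2)$. Also $\int_0^\infty G(t)t^{-1-p}dt=c_pF_p$. Substituting $t'=2^jt$ in the $j$th term of $G^*$ yields
$$c_pF_p=\int_0^\theta\frac{G(t)}{t^{1+p}}dt+\frac1{1-2^{-p}}\int_\theta^{2\theta}\frac{G^*(t)}{t^{1+p}}dt\pm O(\theta^{-p}).\tag{4}$$
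The error comes from $t'\ge2^J\theta$, where we used $G\le2n$ and $2^{Jp}\ge n$.

On the event of Lemma 3, the chosen $\theta$ satisfies
$$ck\le C_1(2\theta)^pF_p\le k/4\tag{5}$$
for a constant $c>0$. Only $O(1)$ powers of two satisfy (5). Fix one of them.

For $t\le2\theta$, Lemma 2 applies to $tX$ with $V=0$, and to $tY$ with $V\le2G^*(t)\le k/2$. It gives
$$\mathsf E|\mathrm{LC}(tX)-G(t)|\le8G(t)/\sqrt k,\qquad\mathsf E|\mathrm{LC}(tY)-G^*(t)|\le4\sqrt k.$$
By (4) and (5),
$$\mathsf E|\hat F_p(\theta)-F_p|=O\big(F_p/\sqrt k+\sqrt k\,\theta^{-p}\big)=O(F_p/\sqrt k).$$
Markov's inequality and a union bound over the $O(1)$ values of $\theta$ finish the proof. □

*Storing $Y$.* Assign level $j$ to band $b$ if $z_b\le jp<z_{b+1}$. At most $h(R,n)+2$ bands are used. Let $j_b=\lceil z_b/p\rceil$. For $j$ in band $b$ and $z=\lfloor jp\rfloor$, definition (1) gives $2^{z-z_b}\le R(2^z)^p$. Therefore
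$$2^{j-j_b}\le2^{1/p}R(2^{jp}).\tag{6}$$

Let $c'=\lceil1/p\rceil+1$. Each of the first $c'$ levels of a band gets its own table of $k$ counters, with coefficients $\sigma_i$. The remaining levels of the band share one table, with coefficients $\sigma_i2^{\lambda_i-j_b-c'}$. The vector $Y$ is a fixed linear combination of these tables.

By (6), a coefficient in a shared table has absolute value at most $\frac12R(2^{\lambda_ip})$. Column $i$ has only one other non-zero entry, the sign in $X$. In all cases its norm is at most $R(2^{\lambda_ip})$. It can exceed $R(u)$ only if $2^{\lambda_ip}>u$, which has probability at most $1/u$. We have proved the following.

**Theorem 5.** *For every profile $R$, there is an $(\epsilon,\frac14)$-sketch with profile $R$ and $O(\epsilon^{-2}h(R,n))$ counters. Its columns are identically distributed and have two non-zero entries each.* □

## 4 A matching lower bound

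A Gaussian input on any support shows that $\Omega(d)$ counters are needed. Repeating this for several support sizes does not add up the bounds, because the same counters may serve every size. In a stable sketch they do. We show that the profile limits this reuse.

Fix an $(\epsilon,\delta)$-sketch with $m$ counters, and put
$$\beta=\tfrac12\big(\tfrac12+\tfrac1p\big),\qquad\alpha=\tfrac12\big(1-2^{\beta p-1}\big).$$
Since $p<2$, we have both $2\beta>1$ and $\beta p<1$. Let $\pi$ be a uniformly random permutation of $[n]$, independent of the sketch, and let $a_j$ be column $\pi(j)$ of $A$. The sequence $a_1,\dots,a_n$ is exchangeable.

### 4.1 From estimation to leverage

For $y\in\mathbb R^t$, let $\mathrm{rd}(y)$ be the random point of $\mathbb Z^t$ that equals $x$ with probability proportional to $\exp(-\pi\|x-y\|^2/n^4)$; in this formula $\pi$ is the usual constant. The next lemma says that rounding reveals only a few extra linear measurements. It follows the lifting idea of [8], but we need the number of extra measurements to shrink with the size of the coefficients. The proof is in Appendix A.

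**Lemma 6.** *Let $B\in\mathbb Z^{m\times t}$ with $t\le n$, let $\rho\ge2$, and suppose that $e_\rho$ columns of $B$ have norm above $\rho$. There is a subspace $U\subseteq\mathbb R^t$ containing the row space of $B$, with*
$$\dim U\le\operatorname{rank}B+e_\rho+O\Big(\frac{m\log\rho}{\log n}\Big),$$
*and with the following property. For every $y\in\mathbb R^t$, the law of $B\,\mathrm{rd}(y)$ is within total variation distance $e^{-n}$ of a law that depends on $y$ only through its projection onto $U$.*

**Lemma 7.** *There are constants $c_0,C_0>0$ for which the following holds with $D=\lceil C_0d\rceil$. Let $t\le n$, $w_1,\dots,w_t>0$ and $I\subseteq[t]$ satisfy*
$$\sum_{j\in I}w_j^p\ge\alpha\sum_{j\le t}w_j^p,\qquad\sum_{j\le t}w_j^p\ge D\max_jw_j^p.$$
*Let $\ell_j$ be the leverages of the matrix with columns $w_1a_1,\dots,w_ta_t$. Then, for every $\rho\ge2$,*
$$c_0d\le\mathsf E\sum_{j\in I}\ell_j+t\Pr\{\|a_1\|>\rho\}+O\Big(\frac{m\log\rho}{\log n}\Big).$$

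*Proof.* Normalize $\max w_j=1$. Put $N=n^{5+2/p}$ and $\kappa=16/(\alpha p)$, and take $\epsilon_0\le1/\kappa$.

Let $\zeta_1,\dots,\zeta_t$ be independent centered Gaussians. Under hypothesis $\mathcal H_0$ all have standard deviation 1. Under $\mathcal H_1$, those indexed by $I$ have standard deviation $1+\kappa\epsilon$ instead. Let $y_j=Nw_j\zeta_j$. The input has $f_{\pi(j)}=\mathrm{rd}(y)_j$ for $j\le t$, and is zero elsewhere.

*The sketch distinguishes the hypotheses.* Let $\mu$ be the mean of $\sum|y_j|^p$ under $\mathcal H_0$. Since $(1+x)^p\ge1+px/2$ on $[0,1]$, the mean under $\mathcal H_1$ is at least $(1+8\epsilon)\mu$.

The variables $|\zeta_j|^p$ are sub-exponential, and $\sum w_j^{2p}\le\sum w_j^p$. By Bernstein's inequality, under either hypothesis the sum deviates from its mean by more than $\epsilon\mu/2$ with probability at most $2e^{-\Omega(\epsilon^2D)}$. This is at most $\delta/20$ for large $C_0$.

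Except with probability $e^{-n}$, all $j$ satisfy $|\zeta_j|\le n$ and $|\mathrm{rd}(y)_j-y_j|\le n^3$. In that case $\|f\|_\infty\le M$, and rounding changes each $|y_j|^p$ by $O(N^p/n^2)$. The total change is below $\epsilon\mu/2$.

Outside these events, $F_p\le(1+\epsilon)\mu$ under $\mathcal H_0$ and $F_p\ge(1+7\epsilon)\mu$ under $\mathcal H_1$. Comparing a correct estimate with $(1+4\epsilon)\mu$ therefore identifies the hypothesis.

Apply Lemma 6 to $B=[a_1\cdots a_t]$. By (2), $e^{-n}=o(\delta)$. So there is a test that sees only the random bits of the sketch, the permutation, and the projection of $y$ onto $U$, and errs with probability at most $\delta'=1.2\delta$ under either hypothesis. By data processing, the Kullback–Leibler divergence of its observations under $\mathcal H_1$ from those under $\mathcal H_0$ is at least
$$(1-2\delta')\ln\frac{1-\delta'}{\delta'}=\Omega\Big(\ln\frac1\delta\Big).\tag{7}$$

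*The divergence is bounded by leverage.* Condition on the random bits and the permutation. Let $W=\operatorname{diag}(w)$, let $\Pi$ project onto $WU$, and let $E$ be the diagonal indicator of $I$. Observing the projection of $y$ onto $U$ is equivalent to observing $\Pi\zeta$.

On $WU$, the covariance of $\Pi\zeta$ is the identity under $\mathcal H_0$. Under $\mathcal H_1$ it is the identity plus $\eta\,\Pi E\Pi$, where $\eta=(1+\kappa\epsilon)^2-1=O(\epsilon)$. If $\lambda_r\in[0,1]$ are the eigenvalues of $\Pi E\Pi$, the conditional divergence is
$$\frac12\sum_r\big(\eta\lambda_r-\ln(1+\eta\lambda_r)\big)\le\frac{\eta^2}4\operatorname{tr}(\Pi E).$$
The space $WU$ contains the row space of $BW$. By (L3),
$$\operatorname{tr}(\Pi E)\le\sum_{j\in I}\ell_j+\dim U-\operatorname{rank}B.$$
Take expectations and compare with (7). □

### 4.2 A volume bound

The following deterministic lemma is what limits reuse. Its conclusion depends neither on the number of lists nor on the norms $R_l$.

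Determinants were used against bounded coefficients by Morgenstern [17]. They bound sums of online leverage scores in [4], and Woodruff and Yasuda [21] combine pseudo-determinants with integrality for that purpose. Those leverage bounds lose a logarithmic factor. We avoid the loss by using separated weights and a potential with a moving threshold.

**Lemma 8.** *Let $2\le R_1\le\dots\le R_T$, and let $w_1,\dots,w_T>0$ satisfy $w_{l+1}R_{l+1}\le w_l/2$. For each $l$, let $\mathcal B_l$ be a finite list of vectors $w_la$ with $a\in\mathbb Z^m$ and $\|a\|\le R_l$. Suppose that each member of $\mathcal B_l$ lies outside the ellipsoid of the other members of $\mathcal B_1,\dots,\mathcal B_l$. Then $\sum_l|\mathcal B_l|\le12m$.*

*Proof.* Let $\Sigma_l$ be the sum of $xx^\top$ over all $x$ in $\mathcal B_1,\dots,\mathcal B_l$, with $\Sigma_0=0$. Put
$$\theta_l=4w_l^2R_l^2,\qquad r_l=\operatorname{rank}\Sigma_l-\operatorname{rank}\Sigma_{l-1}.$$
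Let $s_l$ be the number of eigenvalues of $\Sigma_{l-1}$ in $(0,\theta_l)$. Thus $s_1=0$ and $\sum r_l\le m$. It suffices to prove
$$|\mathcal B_l|\le4(r_l+s_l)\qquad\text{and}\qquad\sum_ls_l\le2m.\tag{8}$$

*First inequality.* Let $X$ have the members of $\mathcal B_1,\dots,\mathcal B_l$ as columns. Let $P$ project onto its row space, and let $E$ indicate the columns in $\mathcal B_l$. By (L2), $\operatorname{tr}(PE)\ge|\mathcal B_l|/2$.

Let $V$ be spanned by the eigenvectors of $\Sigma_{l-1}$ with eigenvalue at least $\theta_l$. Choose an orthonormal basis $(v_j)$ of $V$ that diagonalizes the quadratic form $\Sigma_l$ on $V$. The vectors $X^\top v_j$ are orthogonal and have squared norm at least $\theta_l$. They span a subspace of codimension $r_l+s_l$ in the row space. By (L3),
$$\operatorname{tr}(PE)\le r_l+s_l+\frac1{\theta_l}\sum_j\sum_{x\in\mathcal B_l}\langle x,v_j\rangle^2\le r_l+s_l+\frac{|\mathcal B_l|}4.$$
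This proves the first inequality.

*Second inequality.* For a positive semidefinite $\Sigma$, let $\operatorname{pdet}\Sigma$ be the product of its non-zero eigenvalues. Summing over these eigenvalues $\lambda$, define
$$\Psi(\Sigma,\theta)=\sum_{\lambda}\log\Big(1+\frac\theta\lambda\Big)=\log\det\Big(\mathrm{Id}+\frac\Sigma\theta\Big)+(\operatorname{rank}\Sigma)\log\theta-\log\operatorname{pdet}\Sigma.$$
This potential is non-negative. Start from $\Sigma=0$ and $\theta=\theta_1$. In round $l$, add $xx^\top$ for the members $x$ of $\mathcal B_l$ one at a time, and then, if $l<T$, lower $\theta$ to $\theta_{l+1}$. Write $\Lambda_l=\log(2R_l^2)$. There are three kinds of step.

1. If $x$ is in the range of $\Sigma$, the rank is unchanged and no eigenvalue decreases. So $\Psi$ does not increase.
2. Suppose $x=w_la$, where $a$ is at distance $\Delta>0$ from the range. Taking a Schur complement shows that $\operatorname{pdet}\Sigma$ is multiplied by $w_l^2\Delta^2$. The factor on $\det(\mathrm{Id}+\Sigma/\theta_l)$ is at most $1+\|x\|^2/\theta_l\le\frac54$. So $\Psi$ increases by at most $\log(5R_l^2)-\log\Delta^2\le2\Lambda_l-\log\Delta^2$.
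3. Lowering $\theta$ increases no term. Since $\theta_{l+1}\le w_l^2$, each of the $s_{l+1}$ terms with $\lambda<\theta_{l+1}$ decreases by
$$\log\frac{\lambda+\theta_l}{\lambda+\theta_{l+1}}\ge\log\frac{\theta_l}{2\theta_{l+1}}\ge\Lambda_l.$$

At any time, the product of the values $\Delta^2$ seen so far is the Gram determinant of linearly independent integer vectors. It is therefore at least 1. Since $\Psi\ge0$, we obtain
$$\sum_{l\le j}(2r_l-s_{l+1})\Lambda_l\ge0\qquad\text{for every }j<T.$$
The numbers $1/\Lambda_l$ are positive and non-increasing. Summation by parts gives $\sum_{l<T}(2r_l-s_{l+1})\ge0$, which completes (8). □

### 4.3 The hard inputs

Suppose now that the sketch has profile $R$, and write $h=h(R,n)$. Let $\gamma<1$ be a small constant power of two, chosen at the end. Until that choice, constants in $O(\cdot)$ do not depend on $\gamma$. Put
$$K=\max\big(4,\log\tfrac1\gamma\big),\qquad T=\Big\lfloor\frac{h-1}{20K}\Big\rfloor,$$
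and assume $T\ge1$. For $1\le l\le T$, define
$$u_l=2^{z_{Kl}},\quad R_l=R(u_l),\quad t_l=\gamma Du_l,\quad g_l=\log(\gamma u_l),\quad w_l=(2^l/t_l)^{1/p}.$$

The $g_l$ are distinct non-negative integers. By (1), $u_{l+1}/u_l\ge2^{K-1}R_{l+1}^p$, and so
$$w_{l+1}R_{l+1}\le2^{(2-K)/p}w_l\le w_l/2.\tag{9}$$
By Lemma 1, $z_{KT}\le\frac{KT}{h-1}z_{h-1}\le\frac1{20}\log n$. Also, $p\log R_l$ is at most the length of the band ending at $z_{Kl}$. Hence
$$\sum_l\log R_l=O(\log n).\tag{10}$$

For $1\le l\le T$ and $0\le g\le g_l$, reserve a *block* $(l,g)$ of $t_l2^{-g}$ positions, and give each of them the weight $w_l2^{\beta g}$. The blocks can be taken disjoint in $[n]$, since their total size is at most $4t_T=O(n^{0.95})$. The *weighted column* at position $j$ is $a_j$ times its weight.

*Test $i$* consists of all blocks $(l,g)$ with $l\le i$, and its distinguished set $I$ is block $(i,0)$. It has at most $4t_i$ positions. The sum of the $p$th powers of the weights in block $(l,g)$ is $2^l2^{-(1-\beta p)g}$, so $I$ carries at least an $\alpha$ fraction of the total. Every block has at least $D$ positions. Thus Lemma 7 applies to each test.

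The other blocks mask $I$ in two ways. The sparser blocks $(i,g)$ cover the directions that occur often among the columns. The blocks with $l<i$ cover the directions already used by earlier tests. Let $L_i$ be the expected total leverage of $I$ in test $i$.

**Lemma 9.** $\sum_{i\le T}L_i=O(m+D+\gamma DT)$.

*Proof.* Call a position of block $(i,g)$ *exposed* if its weighted column is outside the ellipsoid of the other weighted columns in the blocks $(l,g)$ with $l\le i$. Let $N_{i,g}$ count the exposed positions $j$ of block $(i,g)$ with $\|a_j\|\le R_i$.

For fixed $g$, the weights share the factor $2^{\beta g}$. By (9), Lemma 8 applies to the counted positions and gives
$$\sum_iN_{i,g}\le12m\qquad\text{for every }g.\tag{11}$$

Fix a position $j$ in block $(i,0)$. For $1\le g\le g_i$, say that $g$ *covers* $j$ if $w_i2^{\beta g}a_j$ is in the ellipsoid of the weighted columns in the blocks $(l,g)$ with $l\le i$. By (L1), this implies $\ell_j\le2^{-2\beta g}$.

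Let $q_{i,g}$ be the probability that $g$ does not cover $j$, and choose any position $j'$ in block $(i,g)$. Deleting $j'$ only shrinks the ellipsoid. Exchanging $a_j$ and $a_{j'}$ therefore shows that $q_{i,g}$ is at most the probability that $j'$ is exposed. By the profile bound and symmetry within the block,
$$q_{i,g}\le\frac1{u_i}+\frac{\mathsf E N_{i,g}}{t_i2^{-g}}.$$

Consider the largest $g$ that covers $j$, taking $g=0$ if there is none. Either it equals $g_i$, or $g+1$ does not cover $j$. Hence
$$\mathsf E\,\ell_j\le2^{-2\beta g_i}+\sum_{g=1}^{g_i}2^{-2\beta(g-1)}q_{i,g}.$$
Multiplying by $t_i=D2^{g_i}=\gamma Du_i$ gives
$$L_i\le D\,2^{-(2\beta-1)g_i}+O(\gamma D)+O\Big(\sum_{g=1}^{g_i}2^{-(2\beta-1)g}\,\mathsf EN_{i,g}\Big).$$
Sum over $i$, using (11) and $2\beta>1$. □

**Theorem 10.** *There are constants $c,C>0$, depending only on $p$, such that under (2) every $(\epsilon,\delta)$-sketch with profile $R$ has*
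$$m\ge c\,\epsilon^{-2}\ln\tfrac1\delta\cdot\big(h(R,n)-C\big).$$
*If also $R(n)\le n^{O(1)}$, then $m=\Omega\big(\epsilon^{-2}\log\frac1\delta\cdot h(R,n)\big)$, with a constant that may depend on the exponent.*

*Proof.* Apply Lemma 7 to test $i$ with $\rho=R_i$. This gives
$$c_0d\le L_i+4\gamma D+O\Big(\frac{m\log R_i}{\log n}\Big).$$
Summing over $i$ and using Lemma 9 and (10), we get $c_0dT=O(m+D+\gamma DT)$. Since $D=O(d)$, a small enough constant $\gamma$ makes the last term on the right at most half the left side. Hence $m\ge\Omega(dT)-O(d)$, which is the first claim. If $T=0$, that claim is trivial for large $C$.

For the second claim, apply Lemma 7 with $t=D$, equal weights, $I=[t]$ and $\rho=R(n)$. The leverages sum to at most $m$, so $c_0d\le m+D/n+O(m)$. Thus $m=\Omega(d)$, which handles $h\le2C$. The first claim handles larger $h$. □

## 5 Tails, moments and update cost

Theorems 5 and 10 together give the main result.

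**Theorem 11.** *Fix $0<p<2$. Let $n^{-0.4}\le\epsilon\le\epsilon_0(p)$ and $M\ge n^{7+2/p}$, and let $R$ be a profile with $R(n)\le n^{O(1)}$. The least number of counters in an $(\epsilon,\frac14)$-sketch with profile $R$ is $\Theta(\epsilon^{-2}h(R,n))$.* □

For example, if all columns must have norm at most $\rho$, where $2\le\rho\le n$, then Lemma 1 gives the optimum $\Theta(\epsilon^{-2}\log n/\log\rho)$.

**Corollary 12.** *Fix $\epsilon\le\epsilon_0(p)$ and a profile $R$ that does not depend on $n$. There are $(\epsilon,\frac14)$-sketches with profile $R$ and a bounded number of counters as $n\to\infty$ if and only if $R(u)=\Omega(u^{1/p})$.*

*Proof.* By Theorem 5 and the first part of Theorem 10, such sketches exist exactly when $h(R,n)$ is bounded. This means that some finite $z_b$ has $z_{b+1}=\infty$.

In that case $R(2^z)^p\ge2^{z-z_b}$ for all $z>z_b$, and monotonicity gives $R(u)=\Omega(u^{1/p})$. Conversely, if $R(u)^p\ge cu$ for all $u$, then $z_{b+1}=\infty$ as soon as $2^{-z_b}\le c$. □

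**Corollary 13.** *In the setting of Theorem 11, fix $0<q\le\infty$ and a sufficiently large constant $C(p,q)$. Among $(\epsilon,\frac14)$-sketches whose random column $a$ satisfies $(\mathsf E\|a\|^q)^{1/q}\le C(p,q)$, the least number of counters is*
$$\Theta(\epsilon^{-2})\ \text{ if }q<p,\qquad\Theta(\epsilon^{-2}\log^*n)\ \text{ if }q=p,$$
$$\Theta(\epsilon^{-2}\log\log n)\ \text{ if }p<q<\infty,\qquad\Theta(\epsilon^{-2}\log n)\ \text{ if }q=\infty.$$
*The implied constants depend on $p$, $q$ and the moment bound.*

*Proof.* The case $q=\infty$ is that of a constant profile. Let $q<\infty$, and let $R_0(u)$ be the least $v\ge0$ with $\Pr\{\|a\|>v\}\le1/u$. Then
$$\mathsf E\|a\|^q=\int_1^\infty R_0(u)^q\,u^{-2}\,du.\tag{12}$$

*Upper bounds.* By (12), it suffices to apply Theorem 5 to a profile with $\int_1^\infty R(u)^qu^{-2}du<\infty$.

- For $q<p$, take $R(u)=2u^{1/p}$. Then $h=1$.
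- For $q=p$, take $R(u)^p=\max(2^p,u/\log^2(2u))$. Then (1) gives $z_{b+1}+1>2^{z_b/2}$, so $h=O(\log^*n)$.
- For $q>p$, take $R(u)=2u^{1/(2q)}$. Then $z_{b+1}>(1+\frac p{2q})z_b$, so $h=O(\log\log n)$.

*Lower bounds.* The given sketch has profile $R=\max(2,R_0)$, and $R(u)=O(u^{1/q})$ by Markov's inequality. So Theorem 10 applies, which already settles $q<p$.

For $q>p$, every $z_b$ is finite, and Lemma 1 gives $z_{b+1}-z_b\le\frac pqz_{b+1}+O(1)$. Hence $z_{b+1}=O(z_b+1)$ and $h=\Omega(\log\log n)$.

For $q=p$, equation (12) gives $\sum_{z\ge0}2^{-z}R(2^z)^p=O(1)$. By (1), each integer $z$ in band $b$ contributes at least $2^{-z_b}$ to this sum. Hence $z_{b+1}-z_b=O(2^{z_b})$ and $h=\Omega(\log^*n)$. □

We now return to the trade between space and update time studied in [6]. Call a sketch *elementary* if its coefficients lie in $\{0,\pm1\}$. The *cost* of an update is the number of counters it changes, which equals $\|a\|^2$ for the corresponding column $a$. Extra cost can substitute for large coefficients, much as in coin weighing [15].

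**Lemma 14.** *Let $q\ge2$ be a power of two. Any $q^2+q$ counters with integer coefficients in $[-q,q]$ can be simulated by $2q^2+q$ elementary counters, provided each update changes at most one of the original counters. The cost of an update is at most $q(q+1)$.*

*Proof.* Index the original counters by the lines $\ell$ of the affine plane of order $q$. Keep a counter $P_x$ for each point and a counter $L_\ell$ for each line. Represent original counter $\ell$ as $\sum_{x\in\ell}P_x-L_\ell$.

To add $\pm c$ times an update to counter $\ell$, choose $c$ points on $\ell$. Add the signed update to their counters, and to $L_{\ell'}$ for each of the $cq$ other lines through them. Each such line meets $\ell$ in one point, so only the represented value of $\ell$ changes. □

**Theorem 15.** *In the setting of Theorem 11, let $S=\epsilon^{-2}\log n$. The least number of counters in an elementary $(\epsilon,\frac14)$-sketch is*

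1. *$\Theta(\epsilon^{-2}\log n/\log s)$ if every update must have cost at most $s$, where $2\le s\le S$;*
2. *$\Theta\big(\epsilon^{-2}(\log\log n+\log n/\log S)\big)$ if the expected cost of every update must be at most a sufficiently large constant.*

*Proof.* *Lower bounds.* In part 1, the sketch has the constant profile $\max(2,\sqrt s)$. In part 2, we may assume $m\le S$. The column norms then have bounded second moment and are at most $\sqrt S$. Corollary 13 and Theorem 11 give the two terms.

*Upper bound in part 1.* We may assume $s\le\sqrt S$, since this changes $\log s$ by at most a factor of two. Apply Theorem 5 with $R\equiv\max(2,\sqrt s)$, and let $q$ be the largest absolute value of a coefficient. If $q=1$, we are done. Otherwise $q$ is a power of two and $q\le\sqrt s/2$. Apply Lemma 14 to the tables storing $Y$, in groups of $q^2+q$ counters. The cost is at most $1+q(q+1)\le s$. The number of counters at most doubles, apart from $O(\sqrt S)$ for an incomplete group.

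*Upper bound in part 2.* Take $R(u)=2\min(u,S)^{1/8}$. Lemma 1 gives
$$\tfrac p8\min(z_b,\log S)<z_{b+1}-z_b\le3+\tfrac14z_{b+1}.$$
The left inequality gives $h=O(\log\log n+\log n/\log S)$. By the right one, the largest absolute coefficient $q_b$ in band $b$ satisfies $q_b\le R(2^{z_{b+1}})=O(2^{z_b/6})$.

For each power of two $q\ge2$, apply Lemma 14 to the counters of all bands with $q_b=q$. Incomplete groups add $O(S^{1/4})$ counters in total. An item falls in band $b$ with probability at most $2^{-z_b}$, so the expected cost is $O(\sum_b2^{-z_b}2^{z_b/3})=O(1)$. □

*Remarks.* 1. An elementary sketch with polylogarithmic worst-case update cost needs $\Omega(\epsilon^{-2}\log n/\log\log n)$ counters, by Theorem 10. No change to the estimator, the thresholds or the sampling rates in [6] can therefore make its number of counters independent of $n$.

2. The lower bounds concern exact linear counters. They do not cover counters reduced modulo integers, or algorithms that buffer updates. The upper bounds assume fully independent hash values. Nisan's generator [18] is the usual way to remove this assumption, at some additional cost in space and time. We have not optimized the seed length or the query time.

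## 6 Conclusions

For fixed $0<p<2$ and the parameter range of Theorem 11, the number of counters an integer sketch needs is determined, up to a constant factor, by the tail allowed for its columns. One table of $\Theta(\epsilon^{-2})$ counters can serve the sampling rates in one band of (1), and no choice of matrix or estimator does asymptotically better. Hierarchical subsampling and stable sketches are the two extremes, with $\Theta(\log n)$ bands and with one.

The lower bound carries a factor $\log\frac1\delta$. Independent repetition matches that factor but enlarges the columns. We leave open the exact bound for small $\delta$ when the profile is held fixed.

## A Rounding to integer frequencies

We prove Lemma 6. Call a subspace $U\subseteq\mathbb R^t$ *separated* if it is spanned by integer vectors and every integer vector outside $U$ is at distance at least $1/n$ from it. We enlarge the row space to a separated subspace, and then apply Gaussian smoothing on a lattice, as in [8, 16].

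*Removing the long columns.* Suppose $U'$ is a separated subspace containing the row space of the submatrix formed by the columns of norm at most $\rho$. Take its direct sum with the $e_\rho$ remaining coordinate directions. The result is separated and contains the row space of $B$. In constructing $U$ we may therefore assume that all columns have norm at most $\rho$.

*Short relations among the columns.* Let $\mathcal T$ be a maximal set of column indices whose subset sums are all distinct, and put $x=|\mathcal T|/m$. An integer column of norm at most $\rho$ has $\ell_1$ norm at most $\rho^2$. Counting integer points in an $\ell_1$ ball gives
$$2^{|\mathcal T|}\le\big(2e(1+x\rho^2)\big)^m,$$
and so $x=O(\log\rho)$.

By maximality, every column $i\notin\mathcal T$ is a $\{0,\pm1\}$-combination of the columns in $\mathcal T$. So $\ker B$ contains an integer vector $v_i$ of norm at most $\sqrt n$, supported on $\mathcal T\cup\{i\}$, with $i$th entry 1. A vector orthogonal to every $v_i$ is determined by its restriction to $\mathcal T$.

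*Enlarging the row space.* Start with $U$ equal to the row space, and with a basis of $r=\operatorname{rank}B$ rows. Their restrictions to $\mathcal T$ are independent. By the AM–GM inequality, their Gram determinant is at most
$$(|\mathcal T|\rho^2/r)^r\le(1+x\rho^2)^m=\rho^{O(m)},$$
where the left side is read as 1 if $r=0$.

While some integer vector $u$ has $0<\operatorname{dist}(u,U)<1/n$, add it to the basis. Inductively $U$ is orthogonal to every $v_i$. Hence the integer $\langle u,v_i\rangle$ has absolute value below $\sqrt n/n$, and is zero. The enlarged space is thus still orthogonal to every $v_i$, and the restrictions of its basis vectors to $\mathcal T$ remain independent.

The Gram determinant of these restrictions is a positive integer. Each step multiplies it by less than $n^{-2}$, because restriction does not increase distances. The process therefore stops after $O(m\log\rho/\log n)$ steps, with $U$ separated.

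*Smoothing.* Let $\mathcal L=U^\perp\cap\mathbb Z^t$, and write $\phi(x)=\exp(-\pi\|x\|^2/n^4)$. The dual lattice $\mathcal L^*$ is the orthogonal projection of $\mathbb Z^t$ onto $U^\perp$. Since $U$ is separated, the non-zero vectors of $\mathcal L^*$ have norm at least $1/n$. By volume packing, at most $(2j+3)^n$ of them have norm in $[j/n,(j+1)/n)$. Consequently,
$$\sum_{\xi\in\mathcal L^*\setminus\{0\}}e^{-\pi n^4\|\xi\|^2}\le\sum_{j\ge1}(2j+3)^ne^{-\pi n^2j^2}\le e^{-n^2}.$$
By Poisson summation, there is a number $Z>0$ such that $\sum_{v\in\mathcal L}\phi(v+c)=(1\pm e^{-n^2})Z$ for every $c\in U^\perp$.

Let $P_U$ project onto $U$. Under $\mathrm{rd}(y)$, a coset $x+\mathcal L$ of $\mathcal L$ in $\mathbb Z^t$ has probability proportional to
$$\sum_{v\in\mathcal L}\phi(x+v-y)=(1\pm e^{-n^2})\,Z\,\phi(P_Ux-P_Uy).$$
So the law of the coset is within total variation distance $e^{-n}$ of a law that depends on $y$ only through $P_Uy$. Since $\mathcal L\subseteq\ker B$, the coset determines $B\,\mathrm{rd}(y)$. □
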